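# Learning Curves under Massart Noise: Alexander's Capacity Is Paid Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Massart's noise condition with margin $h$, the minimax excess risk over problems with VC dimension $d$ and Alexander's capacity $\tau$ is of order $(d/nh)\log\tau$. The lower bound, due to Raginsky and Rakhlin, uses a different problem for each sample size. We ask how hard a single problem can be at all sample sizes together, and we answer this up to absolute constants. We construct a learner whose expected excess risks, summed over any range $[n',n'']$ of sample sizes, total $O\big((d/h)(\log(n''/n')+\log\tau)\big)$. Thus the capacity enters additively, whereas empirical risk minimization can pay for it at every scale. Conversely, every curve that respects these inequalities is a lower bound for one fixed class, marginal distribution and prior, at all sample sizes simultaneously.

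## 1 Introduction

A minimax lower bound may choose a new problem for every sample size, but a learner who collects more data keeps facing the same one. We show that this distinction governs the logarithmic factor in classification with bounded noise. Massart and Nédélec [17] found that some VC classes have minimax rate $(\log n)/n$ rather than $1/n$. Giné and Koltchinskii [11] bounded the extra factor by the logarithm of *Alexander's capacity function* [1], and Raginsky and Rakhlin [18] proved a matching lower bound for every capacity function. Their construction is tuned to one accuracy $\varepsilon$ and uses only the number $\tau(\varepsilon)$. At how many accuracies can one problem be this hard? More generally, which learning curves does the whole function $\tau$ allow? We give a complete answer in the form of a system of linear inequalities.

**Alexander's capacity function.** Let $(X,Y)\in\mathcal X\times\{0,1\}$ have law $P$, with marginal $\Pi$, regression function $\eta(x)=\mathbb E[Y|X=x]$ and Bayes classifier $f^*$. Write $\gamma(x)=|2\eta(x)-1|$. The excess risk of a classifier $f$ is
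$$E_P(f)=\mathbb E\big[\gamma(X)\mathbf 1_{\{f(X)\ne f^*(X)\}}\big],$$
and *Massart's condition with margin $h$* requires $\gamma\ge h$. For a class $\mathcal F\ni f^*$ and $\varepsilon\in(0,1]$, let
$$\mathcal F_\varepsilon=\{f\in\mathcal F:\Pi(f\ne f^*)\le\varepsilon\},\qquad D_\varepsilon=\{x: f(x)\ne f^*(x)\text{ for some }f\in\mathcal F_\varepsilon\}.$$
The capacity function is $\tau(\varepsilon;f^*,\Pi)=\Pi(D_\varepsilon)/\varepsilon$, and its supremum is Hanneke's disagreement coefficient [12]. Suppose that it is bounded by a regular function $\tau$ (Definition 1) and that $\mathcal F$ has VC dimension $d$. By [11], empirical risk minimization (ERM) satisfies
$$\mathbb E\,E_P(\widehat f_n)\le C\,\frac{d}{nh}\,\log\tau\Big(\frac d{nh^2}\Big).\tag{1}$$
By [18], no learner improves on (1) in the worst case at a given $n$, as long as $h$ stays away from 1.

**Learning curves.** Summing (1) over $n'\le n\le n''$ gives the *product* of $\log(n''/n')$ and $\log\tau$. We construct a learner, which knows neither $\Pi$ nor $\tau$, for which the product becomes a *sum*:
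$$\sum_{n=n'}^{n''}\mathbb E\,E_P(\widehat f_n)\le C\,\frac dh\left[\log\frac{n''}{n'}+\log\tau\Big(\frac d{n'h^2}\Big)\right]\qquad\text{whenever }4\lceil d/h^2\rceil\le n'\le n''.\tag{2}$$
The same learner satisfies (1). We then show that the inequalities (2) are the only constraints on a learning curve. One consequence is that the rate in [18] can be unavoidable only at sample sizes that are spaced, roughly, by powers of $\tau$.

**Comparison to known bounds.** Two special cases of (2) were available. The range $[n,2n]$ corresponds to (1). Refinements of (1), such as the local entropy bounds of Zhivotovskiy and Hanneke [23], also treat one sample size at a time. So does the work of Hanneke, Wang and Xu [13], who remove the logarithm under Tsybakov noise with exponent below one.

The other case is the initial range, that is, the cumulative risk. Bounds of order $d\log n$ on cumulative information are classical when a prior or the marginal is given [15, 22]. For an unknown marginal, Wu et al. [20] obtained log-loss regret $O(d\log^2n)$, and Wu and Szpankowski [21] recently improved this to $O(d\log n)$ by constructing sequential covers of size $n^{O(d)}$. Given the bounds for finite classes with noisy labels [4, 19], we regard the initial range of (2), at fixed $h$, as essentially known.

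These two cases imply (2) when $\tau$ grows like a fixed power of $1/\varepsilon$, but not in general. For disagreement coefficient $\tau_0$, they allow the factor $\log\tau_0$ to persist through arbitrarily many consecutive doublings of $n$, while (2) allows only a bounded number. On $[n,\tau_0n]$ with $n$ large, they give $(d/h)\log^2\tau_0$, while (2) gives the optimal $(d/h)\log\tau_0$. Note also that (2) has no $\log(1/h)$ term, and no additive $\log n$ term of the kind incurred by general methods for controlling regret on all intervals [10].

Lower bounds for a fixed distribution were developed by Antos and Lugosi [2] and in the theory of universal learning [6]. We borrow from [6] the use of a random branch of a tree. Those bounds assert a rate for infinitely many $n$, whereas we prescribe the whole curve under a constraint on the capacity.

## 2 Setup and main results

As in [18], the space $\mathcal X$ is countable and logarithms are natural. The letters $c,C$ denote positive absolute constants. Fix $d\ge1$ and $h\in(0,1]$. Let $\mathfrak P(\mathcal F,h)$ be the set of all $P$ with $f^*\in\mathcal F$ and $\gamma\ge h$.

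**Definition 1.** *An* envelope *is a nonincreasing function $\tau$ on $(0,1]$ such that $\varepsilon\tau(\varepsilon)$ is nondecreasing and $\tau(1)=256$. We write $\tau_j=\tau(2^{-j})$, so that $\tau_j\le\tau_{j+1}\le2\tau_j$. A distribution $P$* obeys *$\tau$ if $\tau(\varepsilon;f^*,\Pi)\le\tau(\varepsilon)$ for all $\varepsilon$.*

The number 256 is only a normalization. Every $P$ obeys the envelope $256\max\{1,\sup_{\varepsilon\le r\le1}\tau(r;f^*,\Pi)\}$.

**Definition 2.** *A* scheme *$\mathsf S$ maps, for each $n$, a sample of size $n$ to a classifier $\widehat f_n:\mathcal X\to\{0,1\}$. Let $n_j=2^{j+2}\lceil d/h^2\rceil$ for $j\ge0$. The* overhead *of $\mathsf S$ on $P$ at scale $j$ is*
$$L_j(\mathsf S,P)=\frac{n_jh}{d}\max_{n_j\le n<n_{j+1}}\mathbb E_{P^n}E_P(\widehat f_n).$$

**Definition 3.** *A nonnegative sequence $(\ell_j)_{j\ge0}$ is* $\tau$-affordable *if*
$$\sum_{j=a}^b\ell_j\le(b-a)+\log\tau_a\qquad\text{for all }0\le a\le b.\tag{3}$$

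Our main results say that the affordable sequences are, up to constants, exactly the overheads that can be forced.

**Theorem 1** (Upper bound). *For every class $\mathcal F$ of VC dimension at most $d$ and every $h\in(0,1]$, there is a scheme $\mathsf S$ with the following property. If $P\in\mathfrak P(\mathcal F,h)$ obeys an envelope $\tau$, then*
$$\sum_{j=a}^bL_j(\mathsf S,P)\le C\big[(b-a)+\log\tau_a\big]\qquad\text{for all }0\le a\le b.\tag{4}$$

Taking $a=b$ gives (1), and summing over the scales that meet $[n',n'']$ gives (2).

For the converse, let $P_f$ be the law under which $X\sim\Pi$ and $Y$ is $f(X)$ flipped independently with probability $(1-h)/2$.

**Theorem 2** (Lower bound). *Let $d\ge1$, let $\tau$ be an envelope, and let $(\ell_j)$ be $\tau$-affordable. There exist a marginal $\Pi$, a class $\mathcal F$ of VC dimension at most $d$, and a prior $\pi$ on $\mathcal F$ such that, for every $h\in(0,1/2]$:*

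*(1) Each $P_f$, $f\in\mathcal F$, obeys $\tau$.*

*(2) For every scheme, every $j\ge0$ and every $n<n_{j+1}$,*
$$P_f^n\left(E_{P_f}(\widehat f_n)\ge\frac{c\,\ell_j\,d}{n_jh}\right)\ge\frac12\tag{5}$$
*for all $f$ outside a set of $\pi$-measure at most $\min\{1/2,e^{-cd\ell_j}\}$.*

**Remark 1.** The scheme in Theorem 2 may know $\Pi$ and $\pi$. Its $\pi$-average overhead is still at least $c\ell_j/4$ for every $j$. In the other direction, (4) can be averaged over any prior. Hence, for $h\le1/2$, a sequence bounds the Bayes overhead of some problem obeying $\tau$ from below, up to an absolute constant, if and only if it satisfies (3) up to an absolute constant. Also, by Fubini's theorem, for any scheme and any finite set of scales, a single $f$ satisfies (5) with $n=n_j$ on at least half of them.

**Corollary 1** (How often the minimax rate occurs).

*(1) In the setting of Theorem 1, for any $\alpha>0$ and $a\ge0$, at most $2C/\alpha$ scales $j\in[a,a+\log\tau_a]$ have $L_j\ge\alpha\log\tau_j$.*

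*(2) Suppose that $j_{m+1}\ge j_m+\log\tau_{j_m}$ for all $m$. Then Theorem 2 applies with $\ell_j=\frac12\log\tau_j$ for $j\in\{j_1,j_2,\dots\}$ and $\ell_j=0$ otherwise.*

For example, let $\tau(\varepsilon)=\min\{\theta,256/\varepsilon\}$ with $\theta\ge256$. The largest long-run fraction of scales at which the rate of [18] can be forced is then of order $1/\log\theta$. For $\tau(\varepsilon)=256/\varepsilon$, it can be forced at order $\log J$ of the first $J$ scales, and at no more.

Theorem 1 fails for ERM, even in the simplest case.

**Proposition 1** (ERM pays at every scale). *Let $d=1$ and $h=1/2$. For every envelope $\tau$, there are a class $\mathcal F$ of VC dimension 1 and a $P\in\mathfrak P(\mathcal F,h)$ obeying $\tau$ on which every ERM has $L_j\ge c\log\tau_j$ for all large $j$.*

**Remark 2.** Our scheme uses $h$, is not claimed to be computationally efficient, and may output a classifier outside $\mathcal F$. The schemes in [18] take values in $\mathcal F$ but may depend on $\Pi$. In that setting one can replace our output by a classifier $\widetilde f_n\in\mathcal F$ that is nearest to it in $L_1(\Pi)$, up to $1/n$. By the triangle inequality, (4) then holds with $h\,\Pi(\widetilde f_n\ne f^*)$ in place of the excess risk. The two coincide when $\gamma\equiv h$.

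Section 3 develops the potential function behind Theorem 1, and Section 4 contains the proofs of the results above.

## 3 Soft-maximum framework

We seek a nonnegative potential with three properties. A labeled example should lower it, up to a small error, by the current excess risk. Passing to the next scale should raise it by only $O(d/h)$. Finally, it should be $O((d/h)\log\tau_j)$ at scale $j$.

We use exponential weights on the projections of $\mathcal F$ onto unlabeled samples, as in transductive PAC-Bayesian analysis [7]. We nest them at several temperatures, in the spirit of the chaining constructions in [8, 3]. The nesting is what avoids a $\log(1/h)$ term.

**The potential.** Let $K\ge0$ be the integer with $2^Kh\in(1/2,1]$, and set $\lambda_k=2^kh/4$ for $0\le k\le K$. Then $\lambda_K>1/8$ and $\sum_k\lambda_k\le1/2$.

A *score* is a function $s:\mathcal F\to\mathbb R$ with finitely many values. A *pool* is a tuple $U=(U^0,\dots,U^K)$ of finite, possibly empty, sequences in $\mathcal X$. For nonempty $G\subseteq\mathcal F$, define
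$$v_K(G)=\max_{f\in G}s(f),\qquad v_{k-1}(G)=\frac1{\lambda_k}\log\sum_{G'}e^{\lambda_kv_k(G')}\quad(0\le k\le K),\tag{6}$$
where $G'$ runs over the classes into which $G$ is divided by the values on $U^k$. Put $v_k(\emptyset)=-\infty$. The set function $v_k$ depends only on $s$ and $U^{k+1},\dots,U^K$. The potential is
$$V(s,U)=v_{-1}(\mathcal F).$$

A *$k$-cell* is an equivalence class of $\mathcal F$ under agreement on $U^0,\dots,U^k$, and the only $(-1)$-cell is $\mathcal F$. The *Gibbs measure* $\mu$ of $(s,U)$ is the distribution on $K$-cells given by
$$\mu(B'|B)=e^{\lambda_k(v_k(B')-v_{k-1}(B))}$$
for each $k$-cell $B'$ inside a $(k-1)$-cell $B$. Adding a constant to $s$ does not change $\mu$.

We write $U+_kx$ for the pool with $x$ appended to $U^k$. When $x$ is understood, $B^y=\{f\in B:f(x)=y\}$.

**Lemma 1.** *(i) Each $v_k(G)$ is nondecreasing in $G$, and $V(s,U)\ge\max s$.*

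*(ii) If $G=\bigcup_iG_i$ is a finite union, then $e^{\lambda v_k(G)}\le\sum_ie^{\lambda v_k(G_i)}$ for $0<\lambda\le\lambda_{k+1}$, and for all $\lambda>0$ when $k=K$.*

*(iii) For fixed $k$, $V$ is a convex nondecreasing function of the values $v_k(B)$ of the $k$-cells, with partial derivatives $\mu(B)$.*

*(iv) $V(s,U+_kx)$ is obtained from this function by replacing each $v_k(B)$ with*
$$\lambda_k^{-1}\log\big(e^{\lambda_kv_k(B^0)}+e^{\lambda_kv_k(B^1)}\big).$$
*In particular, $V(s,U+_kx)\ge V(s,U)$.*

*Proof.* Part (i) follows from (6) by downward induction. Part (ii) is clear for $k=K$. If it holds for $v_k$, apply it with $\lambda=\lambda_k$ to each term of (6). This proves it for $v_{k-1}$ with $\lambda=\lambda_k$, and smaller $\lambda$ follow from subadditivity of $u\mapsto u^{\lambda/\lambda_k}$. Part (iii) follows from the chain rule, since log-sum-exp is convex and nondecreasing. The first claim of (iv) restates (6), and the second then follows from (ii). $\square$

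**Adding an unlabeled point.** For the rest of this section, $U^k$ consists of $m_k$ points, all points of $U$ are i.i.d. from $\Pi$, and $s$ is a bounded random score independent of $U$. The pair $(X,Y)\sim P\in\mathfrak P(\mathcal F,h)$ is independent of $(s,U)$.

We use the one-inclusion graph bound of [16]: a set $\mathcal V\subseteq\{0,1\}^m$ of VC dimension at most $d$ contains at most $d|\mathcal V|$ *edges*, that is, pairs at Hamming distance one. Let $\mu$ be a distribution on $\mathcal V$. Applying the bound to the sets $\{\mu>u\}$ and integrating over $u$ gives the weighted form used by Haussler [14]:
$$\sum_{\text{edges }\{B,B'\}}\min\{\mu(B),\mu(B')\}\le d.\tag{7}$$

**Lemma 2.** *For $0\le k\le K$,*
$$\mathbb E\big[V(s,U+_kX)-V(s,U)\big]\le\frac{2d\log2}{\lambda_k(m_k+1)}.$$

*Proof.* Let $W=U+_kX$, let $z_1,\dots,z_{m_k+1}$ be the entries of $W^k$, and let $\mu$ be the Gibbs measure of $(s,W)$. Identify the $k$-cells with their vectors of values on $W^0,\dots,W^k$. These vectors form a set of VC dimension at most $d$. Call an edge an *$i$-edge* if its ends differ in the coordinate of $z_i$. The $i$-edges are disjoint, and both ends of each lie in the same $(k-1)$-cell.

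Let $W_{-i}$ be $W$ with the entry $z_i$ deleted. The deletion merges the ends of each $i$-edge and leaves the other $k$-cells alone. By Lemma 1(i), a merged cell has value at least that of its heavier end.

For a $(k-1)$-cell $B$, let $q_B\le1/2$ be the total conditional mass of the lighter ends of the $i$-edges in $B$. The deletion lowers the value of $B$ by at most
$$-\lambda_k^{-1}\log(1-q_B)\le2\lambda_k^{-1}q_B\log2 .$$
By Lemma 1(iii),
$$V(s,W)-V(s,W_{-i})\le\frac{2\log2}{\lambda_k}\sum_{i\text{-edges }\{B,B'\}}\min\{\mu(B),\mu(B')\}.$$
Sum over $i$ and use (7). By exchangeability, all $m_k+1$ differences have the same expectation. $\square$

**Adding a labeled point.** For $x\in\mathcal X$, let $\mu_x$ be the Gibbs measure of $(s,U+_Kx)$. The value $f(x)$ is constant on each of its $K$-cells, so $\mu_x$ defines a randomized prediction at $x$. For $0\le k<K$, let
$$A_k(x)=\sum_{k\text{-cells }B}\min\{\mu_x(B^0),\mu_x(B^1)\}.$$
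This measures how far the $k$-cell is from determining the prediction.

**Lemma 3.** *For $0\le k<K$, we have $\mathbb EA_k(X)\le2d/(m_k+1)$.*

*Proof.* Fix $x$ and work with the pool $W=U+_Kx$. We claim that, for every $l$-cell $B$ and $y\in\{0,1\}$,
$$e^{\lambda v_l(B^y)}\ge\mu_x(B^y|B)\,e^{\lambda v_l(B)}\tag{8}$$
for $0<\lambda\le\lambda_{l+1}$, and for all $\lambda>0$ when $l=K$.

For $l=K$, the set $B^y$ is either $B$ or empty, and (8) is clear. Given (8) at level $l$, sum it with $\lambda=\lambda_l$ over the $l$-cells inside an $(l-1)$-cell. This yields (8) at level $l-1$ for $\lambda=\lambda_l$. It persists for smaller $\lambda$ because $v_{l-1}(B^y)\le v_{l-1}(B)$.

Now let $B$ be a $k$-cell and $q=\min_y\mu_x(B^y|B)\le1/2$. Since $\lambda_{k+1}=2\lambda_k$, taking square roots in (8) gives
$$\frac{e^{\lambda_kv_k(B^0)}+e^{\lambda_kv_k(B^1)}}{e^{\lambda_kv_k(B)}}\ge\sqrt q+\sqrt{1-q}\ge\sqrt{1+2q}\ge2^q.$$
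By Lemma 1(iii) and (iv),
$$\frac{\log2}{\lambda_k}A_k(x)\le V(s,W+_kx)-V(s,W)\le V(s,U+_kx)-V(s,U).$$
The last step uses $V(s,W)\ge V(s,U)$ and the fact that $W+_kx$ and $U+_kx$ have the same cells. Lemma 2 completes the proof. $\square$

Let $\xi=1$ if $Y=f^*(X)$ and $\xi=-1$ otherwise, so that $\mathbb E[\xi|X]=\gamma(X)$. Define
$$g_x(f)=\mathbf 1_{\{f(x)\ne f^*(x)\}},\qquad p(x)=\mu_x(g_x=1).$$

**Lemma 4.** *If $m_k+1\ge\lambda_k^2N$ for all $k$, then*
$$\mathbb EV(s-\xi g_X,U)\le\mathbb EV(s,U)-\frac34\,\mathbb E[\gamma(X)p(X)]+\frac{1056\,d}{hN}.$$

*Proof.* Fix $s$, $U$ and $X=x$. Let $\varphi(u)=V(s+ug_x,U+_Kx)$, and let $\mu^u$ be the corresponding Gibbs measure. For a $k$-cell $B$, the derivative of $v_k(B)$ in $u$ is $p_B=\mu^u(g_x=1|B)$. In particular, $\varphi'(0)=p(x)$.

Differentiating (6) twice gives, for a $(k-1)$-cell $B$,
$$v_{k-1}''(B)=\sum_{B'}\mu^u(B'|B)\,v_k''(B')+\lambda_k\operatorname{Var}_{B'\sim\mu^u(\cdot|B)}(p_{B'}).$$
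The variable $p_{B'}$ lies in $[0,1]$ and has mean $p_B$, so its variance is at most $\min\{p_B,1-p_B\}$. Since $v_K''=0$ on $K$-cells,
$$\varphi''(u)\le\sum_{k=0}^K\lambda_k\sum_{(k-1)\text{-cells }B}\min\{\mu^u(B^0),\mu^u(B^1)\}.$$
Moreover, $|\frac{d}{du}\log\mu^u(B'|B)|=\lambda_k|p_{B'}-p_B|\le\lambda_k$. Hence $\mu^u\le e^{1/2}\mu_x\le2\mu_x$ for $|u|\le1$. Lemma 1(iv) and Taylor's formula now give
$$V(s-\xi g_x,U)\le\varphi(-\xi)\le V(s,U+_Kx)-\xi p(x)+\lambda_0p(x)+\sum_{k=0}^{K-1}2\lambda_kA_k(x).$$

Take expectations, and note that $\lambda_0\le\gamma(X)/4$. By Lemma 2, the first term on the right exceeds $V(s,U)$ in expectation by at most $2d/(\lambda_K^3N)\le1024d/N$. By Lemma 3, the last sum has expectation at most $\sum_k4d/(\lambda_kN)\le32d/(hN)$. $\square$

**Size of the potential.** This is the only place where the capacity enters the upper bound. For an i.i.d. sample from $P$, let
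$$s_t(f)=\sum_{i=1}^t\big(\mathbf 1_{\{f^*(X_i)\ne Y_i\}}-\mathbf 1_{\{f(X_i)\ne Y_i\}}\big)=-\sum_{i=1}^t\xi_i\,g_{X_i}(f).$$
Put $N_j=n_j/4$. Let $U_j$ be an independent pool with sizes $m_k=\lfloor\lambda_k^2N_j\rfloor$, and define
$$\Psi_j=\mathbb EV(s_{N_j},U_j).$$

We need two standard facts. Let $\mathcal W$ be a countable class of functions with $|w|\le H\le1$ and $Pw^2\le\sigma^2\le PH^2$. Let $Z=\sup_w\sum_{t\le N}(w(X_t,Y_t)-Pw)$.

* **Local maximal inequality** ([11, Theorem 3.1]; see also [9, Corollary 5.1]). Let $A\ge e$ and $\nu\ge1$. Suppose that, for every $Q$ and $u\in(0,1]$, the class $\mathcal W$ is covered by $(A/u)^\nu$ balls of radius $u\|H\|_{L_2(Q)}$ in $L_2(Q)$. Then, with $\Lambda=\nu\log(A\|H\|_{L_2(P)}/\sigma)$,
$$\mathbb EZ\le C\big(\sqrt{N\sigma^2\Lambda}+\Lambda\big).\tag{9}$$
* **Bousquet's inequality** [5], applied to the functions $(w-Pw)/2$. For $\lambda\ge0$, it states that $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le(N\sigma^2/4+\mathbb EZ)(e^{2\lambda}-1-2\lambda)$. For $\lambda\le1/4$, this implies
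$$\log\mathbb Ee^{\lambda Z}\le2\lambda\,\mathbb EZ+\lambda^2N\sigma^2.\tag{10}$$

Since $\mathcal X$ is countable, each of our classes has a countable pointwise dense subclass with the same suprema, so both facts apply.

**Lemma 5.** *If $P$ obeys $\tau$, then $0\le\Psi_j\le C(d/h)\log\tau_j$.*

*Proof.* Write $N=N_j$, $s=s_N$ and $T=\tau_j$. Nonnegativity follows from $V\ge s(f^*)=0$.

For $0\le i\le j$, let $r_i=2^{i-j}$. Then
$$2^id\le Nh^2r_i\le2^{i+1}d,\qquad\Pi(D_{r_i})\le r_iT.$$
Partition $\mathcal F$ into $G_0=\mathcal F_{r_0}$ and $G_i=\mathcal F_{r_i}\setminus\mathcal F_{r_{i-1}}$ for $1\le i\le j$, omitting empty sets. Let $M_{i,k}$ be the number of patterns of $G_i$ on the $k$th level of the pool. From (6),
$$v_{-1}(G_i)\le\max_{G_i}s+\sum_k\lambda_k^{-1}\log M_{i,k}.$$
Lemma 1(ii), independence and Jensen's inequality therefore give
$$e^{\lambda_0\Psi_j}\le\sum_i\mathbb E\big[e^{\lambda_0\max_{G_i}s}\big]\prod_{k=0}^K(\mathbb EM_{i,k})^{2^{-k}}.\tag{11}$$

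We first bound the product. All functions in $G_i$ agree outside $D_{r_i}$. The number $R$ of level-$k$ points in $D_{r_i}$ is binomial, with mean at most $\lambda_k^2Nr_iT\le4^k2^iTd$. By Sauer's lemma,
$$\mathbb EM_{i,k}\le\sum_{l\le d}\mathbb E\binom Rl\le\sum_{l\le d}\frac{(4^k2^iTd)^l}{l!}\le(e\,4^k2^iT)^d.$$
Since $\sum_k2^{-k}\le2$ and $\sum_kk2^{-k}\le2$, the product in (11) is at most $(4e\,2^iT)^{2d}$.

Next, let $Z_i=\sup_{f\in\mathcal F_{r_i}}(s(f)-\mathbb Es(f))$. For the functions $-\xi g_X(f)$, $f\in\mathcal F_{r_i}$, take $\sigma^2=r_i$ and $H=\max\{\mathbf 1_{D_{r_i}},\sqrt{r_i}\}$. Then $r_i\le PH^2\le r_i(T+1)$.

Haussler's bound [14] says that, under any distribution, a class of VC dimension at most $d$ has an $L_1$ cover of radius $u^2$ and size at most $e(d+1)(2e/u^2)^d$. Applying it to $Q(\cdot|D_{r_i})$ verifies the covering condition with $\nu=2d$ and an absolute constant $A$. Thus (9) gives
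$$2\lambda_0\mathbb EZ_i\le Cd\big(\sqrt{2^i\log T}+\log T\big)\le2^id/32+C'd\log T.$$

For $i\ge1$ and $f\in G_i$, we have $\lambda_0\mathbb Es(f)=-\lambda_0NE_P(f)\le-Nh^2r_i/8$. The last term of (10) with $\lambda=\lambda_0$ equals $Nh^2r_i/16$. Hence
$$\log\mathbb Ee^{\lambda_0\max_{G_i}s}\le Cd\log T-2^id/32.$$
After enlarging $C$, this also holds for $i=0$, because $\mathbb Es\le0$ and $Nh^2r_0\le2d$. Substituting into (11) gives
$$e^{\lambda_0\Psi_j}\le T^{Cd}\Big(\sum_{i\ge0}4^ie^{-2^i/32}\Big)^d\le T^{C'd}.$$
Since $\lambda_0=h/4$, the lemma follows. $\square$

## 4 Proofs of the main results

**Proof of Theorem 1.** Let $n_j\le n<n_{j+1}$ and $N=N_j$. The pool $U_j$ needs at most $N\sum_k\lambda_k^2\le N$ points. The scheme uses the first $2N$ examples as labeled data and fills $U_j$ with the features of the following examples.

For $N\le t<2N$, let $\mu_{t,x}$ be the Gibbs measure of $(s_t,U_j+_Kx)$. The learner can compute it, because $s_t(f)$ is a constant minus the number of mistakes of $f$ on the first $t$ examples. The scheme outputs
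$$\widehat f_n(x)=1\quad\Longleftrightarrow\quad\frac1N\sum_{t=N}^{2N-1}\mu_{t,x}\big(f(x)=1\big)\ge\frac12.$$

Let $p_t(x)=\mu_{t,x}(g_x=1)$. If $\widehat f_n(x)\ne f^*(x)$, then the average of the $p_t(x)$ is at least $1/2$. Therefore
$$L_j\le\frac{8h}d\sum_{t=N}^{2N-1}\mathbb E[\gamma(X)p_t(X)].$$
Applying Lemma 4 with $s=s_t$ for $t=N,\dots,2N-1$, we obtain
$$\mathbb EV(s_{2N},U_j)\le\Psi_j-\frac{3d}{32h}L_j+\frac{1056\,d}h.$$

To turn $U_j$ into a pool distributed as $U_{j+1}$, we add at most $m_k+1$ fresh points to level $k$, since $\lfloor2u\rfloor\le2\lfloor u\rfloor+1$. By Lemma 2, this raises the expected potential by at most $\sum_k2d/\lambda_k\le16d/h$. As $N_{j+1}=2N$, we conclude that
$$\frac3{32}L_j\le\frac hd\,(\Psi_j-\Psi_{j+1})+1072.\tag{12}$$
Sum (12) over $a\le j\le b$. By Lemma 5, $\Psi_{b+1}\ge0$ and $\Psi_a\le C(d/h)\log\tau_a$. Since $\log\tau_a\ge1$, this proves (4). $\square$

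**Proof of Theorem 2.** As in [18], the target is chosen from a code and compared with an auxiliary distribution. To obtain hardness at many scales without increasing the VC dimension, we place one code at each depth of a forest of $d$ trees. Depth $i$ will be responsible for the scales $8i,\dots,8i+7$.

*Parameters.* For $i\ge0$, put $T_i=\tau_{8i}$ and
$$w_i=\sum_{k\ge0}2^{-k}\Big(1+\sum_{j=8(i+k)}^{8(i+k)+7}\ell_j\Big).$$
Then $w_{i+1}\le2w_i$, and $w_i\ge\ell_j$ for $8i\le j<8i+8$. By (3), for every $m\ge1$,
$$w_i+\dots+w_{i+m-1}\le\sum_{k\ge0}2^{-k}\big(m+8(m+k)+\log T_i\big)\le34m+2\log T_i.\tag{13}$$
Define branching numbers and masses by
$$\Delta_i=\lceil16e^{w_i/64}\rceil,\qquad\varepsilon_i=2^{-25}\,w_i\,256^{-i}.$$
We have $\varepsilon_{i+1}\le\varepsilon_i/128$. Since $\Delta_i\le17e^{w_i/64}$ and $17e^{34/64}<32$, (13) gives $\Delta_i\cdots\Delta_{i+m-1}\le32^mT_i^{1/32}$. Hence
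$$\Sigma_i:=\sum_{m\ge1}\Delta_i\cdots\Delta_{i+m-1}\,\varepsilon_{i+m-1}\le64\,\varepsilon_iT_i^{1/32}.$$
Because $T_i\ge256$, both $64$ and $w_i\le34+2\log T_i$ are at most $T_i^{3/4}$. It follows that
$$\Sigma_i\le T_i\min\{\varepsilon_i,\,256^{-i-1}\}.\tag{14}$$
In particular, $\Sigma_0\le1$.

Let $\mathcal M_i\subseteq[\Delta_i]^d$ be a maximal set that contains the constant words and has pairwise Hamming distances at least $d/2$. A Hamming ball of radius less than $d/2$ contains at most $2^d\Delta_i^{d/2}$ words. So $|\mathcal M_i|\ge\Delta_i^{d/2}2^{-d}\ge\Delta_i^{d/4}$, and
$$|\mathcal M_i|\ge16,\qquad\log|\mathcal M_i|\ge dw_i/256.\tag{15}$$

*The problem.* The points of depth $i$ are the tuples $(l,u_0,\dots,u_i)$ with $l\in[d]$ and $u_k\in[\Delta_k]$. Each has $\Pi$-mass $\varepsilon_i/d$. Their total mass over all depths is $\Sigma_0$. The remaining mass goes to one extra point, on which all classifiers vanish.

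For $\beta=(\beta_0,\beta_1,\dots)\in\prod_i\mathcal M_i$, let $f_\beta$ be the indicator of
$$\{(l,\beta_0(l),\dots,\beta_i(l)):l\in[d],\ i\ge0\}.$$
This set consists of one infinite branch in each tree. Let $\mathcal F=\{f_\beta\}$, and let $\pi$ make the $\beta_i$ independent and uniform.

Among any $d+1$ points of the forest, two lie in the same tree. If one is an ancestor of the other, no $f_\beta$ labels the ancestor 0 and the descendant 1. Otherwise no $f_\beta$ labels both 1. Thus $\mathcal F$ has VC dimension at most $d$. Counting only points of depth $i$, we also have
$$\beta_i\ne\beta_i'\quad\Longrightarrow\quad\Pi(f_\beta\ne f_{\beta'})\ge\varepsilon_i.\tag{16}$$

*Part (1).* Fix $f^*=f_\beta$ and $r\in(0,1]$. Let $i$ be the least index with $\varepsilon_i\le r$. By (16), every member of $\mathcal F_r$ shares the codewords $\beta_0,\dots,\beta_{i-1}$. So $D_r$ lies in the $d$ subtrees below this common prefix, whose total mass is $\Sigma_i$. By (14),
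$$\Pi(D_r)\le\tau(256^{-i})\min\{r,256^{-i}\}\le r\tau(r).$$
The last step uses the monotonicity of $\tau$ if $r\le256^{-i}$, and that of $\varepsilon\tau(\varepsilon)$ otherwise.

*Part (2).* Let $8i\le j<8i+8$ and $n<n_{j+1}$, so that $n\le2^{11}256^id/h^2$. Let $\bar f_\beta$ agree with $f_\beta$ at depths less than $i$ and vanish elsewhere, and put $Q_\beta=P_{\bar f_\beta}$. This law depends only on $\beta_0,\dots,\beta_{i-1}$. For $h\le1/2$, the Kullback–Leibler divergence satisfies
$$D(P_{f_\beta}^n\|Q_\beta^n)=n\,h\log\frac{1+h}{1-h}\sum_{k\ge i}\varepsilon_k\le8nh^2\varepsilon_i\le2^{-11}dw_i\le\frac18\log|\mathcal M_i|.\tag{17}$$

Call $\{\Pi(\widehat f_n\ne f_\beta)<\varepsilon_i/2\}$ the *success* event. By (16), a given output is successful for at most one value of $\beta_i$. If $\beta\sim\pi$ and the data are drawn from $Q_\beta^n$, then the data are independent of $\beta_i$. Success then has probability at most $1/|\mathcal M_i|$.

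Let $\mathcal B$ be the set of $\beta$ for which success has $P_{f_\beta}^n$-probability greater than $1/2$, and suppose that $\pi(\mathcal B)>0$. Draw $\beta$ from $\pi(\cdot|\mathcal B)$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $\beta$ and the data when the data come from $P_{f_\beta}^n$ and $Q_\beta^n$, respectively. Success has probability at least $1/2$ under $\mathbb P$, and at most $1/(\pi(\mathcal B)|\mathcal M_i|)$ under $\mathbb Q$. The data processing inequality, used as in [18, Lemma 2], and (17) give
$$\frac12\log\big(\pi(\mathcal B)|\mathcal M_i|\big)-\log2\le D(\mathbb P\|\mathbb Q)\le\frac18\log|\mathcal M_i|.$$
With (15), this yields
$$\pi(\mathcal B)\le4|\mathcal M_i|^{-3/4}\le|\mathcal M_i|^{-1/4}\le\min\{1/2,\,e^{-d\ell_j/1024}\}.$$
For $\beta\notin\mathcal B$, with probability at least $1/2$,
$$E_{P_{f_\beta}}(\widehat f_n)\ge\frac{h\varepsilon_i}2\ge2^{-26}h\,\ell_j2^{-j}\ge2^{-24}\,\frac{\ell_jd}{n_jh}.$$
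This is (5). $\square$

**Proof of Corollary 1.** For (1), the overheads in the stated range sum to at most $2C\log\tau_a$. Each scale being counted contributes at least $\alpha\log\tau_a$.

For (2), use $\log\tau_{j'}\le\log\tau_j+(j'-j)$ for $j\le j'$. The first selected index $j_m$ in $[a,b]$ has $\log\tau_{j_m}\le\log\tau_a+(j_m-a)$. Each later one has $\log\tau_{j_{m'}}\le2(j_{m'}-j_{m'-1})$. The sum of these terms is at most $\log\tau_a+2(b-a)$, which gives (3). $\square$

**Proof of Proposition 1.** For each $i\ge0$, take a block of $\lfloor\sqrt{\tau_i}\rfloor$ points, each of mass $p_i=2^{-i}/64$. The blocks with index at least $i$ have total mass at most $4\sqrt{\tau_i}\,p_i$. This equals 1 for $i=0$ and is always at most $p_i\tau(p_i)$. Put the remaining mass on one extra point.

Let $\mathcal F$ consist of $f^*=0$ and the indicators of single block points. Let $Y$ be Bernoulli$(1/4)$, independent of $X$. The set $D_r$ consists of the block points of mass at most $r$, so $P$ obeys $\tau$.

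Let $n$ be large. Put $T=\tau(1/n)\le256n$ and $k=2+\lfloor(\log T)/10\rfloor$. Choose the block whose points have mass $p\in(k/(2n),k/n]$. Since $\tau(64p)\ge T/(64k)$, it has $m\ge\sqrt{T/k}/16$ points. A given one of them is drawn exactly $k$ times, always with label 1, with probability
$$q=\binom nk(p/4)^k(1-p)^{n-k}\ge8^{-k}e^{-2k}.$$
Hence $mq\ge\sqrt T\,e^{-5k}/16\ge e^{-13}$. Two given points both have this property with probability at most $q^2(1-p)^{-2k}\le2q^2$. By the second moment method, some point has it with probability at least $c_0=1/(2+e^{13})$. On that event, every ERM is the indicator of a point drawn at least $k$ times.

Let $\rho=c_0e^{-22}/2$ and $r=\rho k/n$. The probability that some point of $D_r$ is drawn at least $k$ times is at most
$$\sum_{x\in D_r}\frac{(n\Pi(x))^k}{k!}\le\frac{(\rho k)^k}{k!}\,\tau(r)\le(e\rho)^k\,\frac T\rho\le\frac{(e^{11}\rho)^k}\rho\le\frac{c_0}2.$$
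So, with probability at least $c_0/2$, ERM selects a point of mass greater than $r$ and has excess risk greater than $r/2$. Its expected excess risk is therefore at least $c\,(\log T)/n$. Taking $n=n_j$, for which $T\ge\tau_j$, completes the proof. $\square$

## References

[1] K. S. Alexander. Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields*, 75:379–423, 1987.

[2] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30:31–56, 1998.

[3] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *J. Machine Learn. Res.*, 8:863–889, 2007.

[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[5] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334:495–500, 2002.

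[6] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. In *STOC*, 2021.

[7] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series 56, 2007.

[8] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 27:1865–1895, 1999.

[9] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 42:1564–1597, 2014.

[10] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

[11] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.*, 34:1143–1216, 2006.

[12] S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

[13] S. Hanneke, H. Wang, and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

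[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

[15] D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113, 1994.

[16] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*, 115:248–292, 1994.

[17] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34:2326–2366, 2006.

[18] M. Raginsky and A. Rakhlin. Lower bounds for passive and active learning. In *NIPS*, 2011.

[19] C. Wu, A. Grama, and W. Szpankowski. Robust online classification: from estimation to denoising. arXiv:2309.01698, 2023.

[20] C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Expected worst case regret via stochastic sequential covering. arXiv:2209.04417, 2022.

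[21] C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.

[22] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27:1564–1599, 1999.

[23] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.
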